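# Low Kronecker-Rank Approximation of the Inverse of a Tensor Matrix by Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a Kronecker sum with spectrum in the open left halfplane and let $b$ be a tensor product vector. By a theorem of Grasedyck, $\mathcal O(\log(\varepsilon)^2)$ tensor product vectors suffice to approximate the solution of $Ax=b$ with relative error $\varepsilon$. The constant depends on bounds for the norm, the spectrum and the resolvent of $A$. We prove this theorem, including the nondiagonalisable and the finite element case, with a telescoping sum and two geometric series in place of quadrature. The error bound for $2k+1$ terms decays like $4^{-\sqrt k}$. The estimate in Grasedyck's preprint has the faster decay $\exp(-\pi\sqrt{2k})$, but we show that it is false as printed. A second short proof, by the trapezoidal rule, recovers this decay with a larger factor for the imaginary part of the spectrum.

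**Key words:** Kronecker product, low rank approximation, exponential sums, dyadic decomposition, high-dimensional problems

## 1 INTRODUCTION

A linear system $Ax=b$ on a $d$-dimensional tensor grid has so many unknowns that, for large $d$, its solution can only be stored in compressed form. Such a form exists if the data have the structure

$$A=\sum_{i=1}^d I\otimes\cdots\otimes I\otimes A_i\otimes I\otimes\cdots\otimes I,\qquad b=\bigotimes_{i=1}^d b_i, \tag{1}$$

with $A_i\in\mathbb R^{n_i\times n_i}$ and $b_i\in\mathbb R^{n_i}$, and if

$$\sigma(A)\subseteq\Omega:=-[\lambda_{min},\lambda_{max}]\oplus i[-\mu,\mu],\qquad \lambda_{min}>0. \tag{2}$$

We call a vector of the form $\bigotimes_i b_i$ a tensor vector. We fix any norm on complex vectors, together with the induced matrix norm, and write

$$Y:=\frac{2\mu}{\lambda_{min}}+1,\qquad K(A):=\frac1{\pi\lambda_{min}}\oint_\gamma\big\|(zI-2A/\lambda_{min})^{-1}\big\|\,|\mathrm dz|,$$

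where $\gamma$ is the boundary of $-[1,2\lambda_{max}/\lambda_{min}+1]\oplus i[-Y,Y]$. Each *exponential sum* $s(z)=\sum_{j=1}^r w_je^{t_jz}$ with real $w_j,t_j$ defines a matrix of Kronecker rank at most $r$,

$$B:=-\sum_{j=1}^r\frac{2w_j}{\lambda_{min}}\bigotimes_{i=1}^d\exp\Big(\frac{2t_j}{\lambda_{min}}A_i\Big). \tag{3}$$

The main result of Grasedyck [6, Lemma 6 and Theorem 8] is that, for a suitable sum with $r=2k+1$ terms,

$$\|x-Bb\|\le\delta\,K(A)\,\|b\|, \tag{4}$$

where $\delta$ decays exponentially in $\sqrt k$ and does not depend on $d$, the $n_i$ or $\lambda_{max}$. The value printed there is

$$\delta=C\exp\big(Y/\pi-\pi\sqrt{2k}\big) \tag{5}$$

with an absolute constant $C$.

The constants in (5) need a correction. The approximant of [6] converges only like $k^{-1/4}e^{-\sqrt k}$, even for $A=-2$ (Example 8). Moreover, no exponential sums chosen from $k$ and $\Omega$ achieve (5) for all $k$, $\Omega$ and $A$ (Example 9). For such sums, one of the factors $\exp(Y/\pi)$ and $\exp(-\pi\sqrt{2k})$ has to change. We show that either one can be kept, under the hypotheses of [6].

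1. Theorem 4 gives $\delta=20\exp(Y/\pi)\,4^{-\sqrt k}$. This is the simple proof. Its only estimate beyond the summation of geometric series is $|1-u|\le1$ on a sector of the unit disc. The decay is faster than that of the approximant of [6] and yields the rank $\mathcal O(\log(\varepsilon)^2)$, but it is slower than the decay in (5).
2. Theorem 7 gives $\delta\le C\exp(4\pi Y-\pi\sqrt{2k})$, by an independent short argument that does use quadrature. It yields (5) itself if $\mu=0$ or $\sqrt{2k}\ge160\,Y$.

Section 2 reviews the known proofs. Section 3 reduces the theorem to a scalar problem, which Section 4 solves. Section 5 derives the faster rate. Section 6 contains the two counterexamples, on which none of the proofs depends.

## 2 PREVIOUS WORKS

The reduction in Section 3 is that of [6], except that we do not need an integral representation of the inverse over $[0,\infty)$. The difficulty lies in approximating $-1/z$ by a short exponential sum. The proofs known to us follow three lines.

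1. In [6] the integral $\int_0^\infty e^{tz}\,\mathrm dt$ is discretised by sinc quadrature, and the error bound is quoted from Stenger's theory [12]. Behind it are a conformal map, a contour integral for the quadrature error, bounds for the integrand in a strip and two truncation estimates.
2. Beylkin and Monzón [1] substitute $t=e^\xi$ and use Poisson summation, the decay of the Gamma function and two truncation estimates (see also [9]). This is the shortest earlier proof that we know. It is stated for real $z$, and off the real axis its rate deteriorates with $|\arg(-z)|$. Variants use the Euler–Maclaurin formula [10] or Gauss rules on dyadic intervals [8].
3. Braess and Hackbusch [2] obtain the error $16\exp(-\pi\sqrt r)$ for real $z\le-1$ from the theory of best approximation by rational functions and exponential sums.

Our starting point is instead the dyadic decomposition of $1/z$ used by Costin and Costin [5, Lemma 5], which is the logarithmic derivative of the hyperbolic Viète product. We reprove it in (10). Operator versions appear in [3, 4, 5], where each level is an inverse or an infinite sum of exponentials. We expand each level by Euler's transformation of the alternating geometric series, which also underlies the factorial series of [5]. What we add is that the resulting double series converges geometrically and uniformly on a halfstrip, so that $\mathcal O(m^2)$ exponentials give the accuracy $2^{-m}$. We are not aware of an earlier use of this for Kronecker ranks.

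Section 5 follows the second line above. The logarithm in its substitution is familiar from [7]. Making the integrand flat at an endpoint is a classical device [11], and the gain from points that thin out there is explained in [13].

## 3 INVERSE OF A TENSOR MATRIX

All that we require of the exponential sum is

$$|1/z+s(z)|\le\delta\qquad\text{for }\Re z\le-1,\ |\Im z|\le Y. \tag{6}$$

**Lemma 1** *Let $A$ fulfil (1) and (2), and let $s$ fulfil (6). Then the matrix (3) satisfies $\|A^{-1}-B\|\le\delta K(A)$.*

**Proof:** Put $H:=2A/\lambda_{min}$. The addends in (1) commute, so $\exp(tA)=\bigotimes_i\exp(tA_i)$ and $B=-\frac2{\lambda_{min}}s(H)$. The path $\gamma$ encloses $\sigma(H)$ but not $0$. By Cauchy's formula,

$$A^{-1}-B=\frac2{\lambda_{min}}\big(H^{-1}+s(H)\big)=\frac1{\pi i\lambda_{min}}\oint_\gamma\Big(\frac1z+s(z)\Big)(zI-H)^{-1}\,\mathrm dz,$$

and (6) holds on $\gamma$. ■

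For normal $A$ and the Euclidean norm, the first of these equalities shows that $K(A)$ can be replaced by $2/\lambda_{min}$, here and in all upper bounds below.

A finite element discretisation has regular mass matrices $M_i$ in place of the identities:

$$A^{FEM}=\sum_{i=1}^dM_1\otimes\cdots\otimes M_{i-1}\otimes A_i\otimes M_{i+1}\otimes\cdots\otimes M_d. \tag{7}$$

Let $M:=\bigotimes_iM_i$. Let $\widetilde A$ and $\widetilde B$ be the matrices (1) and (3) formed with $M_i^{-1}A_i$ instead of $A_i$.

**Lemma 2** *Let $\sigma(\widetilde A)\subseteq\Omega$ and let $s$ fulfil (6). Then $B^{FEM}:=\widetilde BM^{-1}$ has Kronecker rank at most $r$. For every $b$, the solution of $A^{FEM}x=b$ satisfies*

$$\|x-B^{FEM}b\|\le\delta K(\widetilde A)\,\|M^{-1}b\|\le\delta K(\widetilde A)\,\|\widetilde A\|\,\|x\|. \tag{8}$$

**Proof:** Multiplication by $M^{-1}=\bigotimes_iM_i^{-1}$ preserves Kronecker products. From $A^{FEM}=M\widetilde A$ we get $M^{-1}b=\widetilde Ax$, and so $x-B^{FEM}b=(\widetilde A^{-1}-\widetilde B)M^{-1}b$. Now apply Lemma 1 to $\widetilde A$. ■

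## 4 LOW RANK APPROXIMATION

The following Lemma replaces the whole quadrature theory.

**Lemma 3** *Let $Y\ge1$, let $m\ge1$ be an integer, and put $h:=2/Y$ and $L:=\lceil2mY/5\rceil$. Then*

$$s(z):=h\sum_{l=0}^{L}e^{lhz}-h\sum_{j=1}^m\sum_{l=0}^{m-1}2^{-j-l-1}\big(1-e^{2^{-j}hz}\big)^l \tag{9}$$

*fulfils (6) with $\delta=5\cdot2^{-m}$. It is an exponential sum with at most $\frac12m^2+\frac25mY+m+1$ terms.*

**Proof:** Let $\Re z\le-1$ and $|\Im z|\le Y$.

*Telescoping.* The function $F(t):=t/(1-e^{tz})$, $t>0$, satisfies $F(2t)-F(t)=t/(1+e^{tz})$ and tends to $-1/z$ as $t\to0$. With $u_j:=e^{2^{-j}hz}$, summation over $t=h/2,h/4,\dots$ gives

$$-\frac1z=\frac h{1-e^{hz}}-h\sum_{j=1}^\infty\frac{2^{-j}}{1+u_j}. \tag{10}$$

*Expansion.* We have $|u_j|\le1$ and $|\arg u_j|\le hY/2=1<\pi/3$. Hence $|1-u_j|^2\le1-|u_j|+|u_j|^2\le1$. Writing $1+u_j=2-(1-u_j)$, we expand both fractions in (10) into geometric series:

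$$-\frac1z=h\sum_{l=0}^\infty e^{lhz}-h\sum_{j=1}^\infty\sum_{l=0}^\infty2^{-j-l-1}(1-u_j)^l.$$

*Truncation.* The terms of the first series omitted in (9) contribute at most

$$\frac{h}{e^h-1}\,e^{-Lh}\le e^{-4m/5}\le2^{-m}.$$

The coefficients $2^{-j-l-1}$ have the sum $1$, and those kept in (9) have the sum $(1-2^{-m})^2\ge1-2\cdot2^{-m}$. Since $h\le2$, the omitted terms of the double series contribute at most $4\cdot2^{-m}$.

*Counting.* Multiply out the powers in (9). For each exponential $e^{tz}$ that occurs, $t/h$ is an integer in $[0,L]$ or a fraction $\nu/2^j$ with $0\le\nu<m$ and $1\le j\le m$. At most $L+m$ of these numbers are integers. In lowest terms, the others have an odd numerator below $m$ and one of $m$ denominators, so there are at most $m^2/2$ of them. ■

**Theorem 4 (Approximate Inverse)** *Let $k\in\mathbb N$ and*

$$\delta:=20\,\exp(Y/\pi)\,4^{-\sqrt k}.$$

*There is an explicit exponential sum with at most $2k+1$ terms, depending only on $k$ and $Y$, with the following properties.*

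*(a) If $A$ fulfils (1) and (2), then the matrix (3) satisfies $\|A^{-1}-B\|\le\delta K(A)$. For every right-hand side $b$, the solution of $Ax=b$ satisfies*

$$\|x-Bb\|\le\delta K(A)\,\|b\|\le\delta K(A)\,\|A\|\,\|x\|. \tag{11}$$

*(b) If $A^{FEM}$ has the form (7) with regular $M_i$ and $\sigma(\widetilde A)\subseteq\Omega$, then (8) holds.*

*If $b$ is a tensor vector, then $Bb$ and $B^{FEM}b$ are sums of at most $2k+1$ tensor vectors.*

**Proof:** Let $m:=\lfloor2\sqrt k-\frac25Y\rfloor-1$. If $m\ge1$, take the sum (9). Its number of terms is at most

$$\tfrac12\big(m+\tfrac25Y+1\big)^2+\tfrac12\le2k+1.$$

If $m\le0$, take $s=0$ and note that $|1/z|\le1$. In both cases the left-hand side of (6) is at most

$$5\cdot2^{-m}\le20\cdot2^{2Y/5}\,4^{-\sqrt k}\le\delta,$$

because $\frac25\log2<1/\pi$. Lemmata 1 and 2 give the assertions. ■

Two details differ from the wording of [6]. The factors $\|A\|$ and $\|\widetilde A\|$ in [6, Theorem 8] belong to the relative error (cf. [6, Remark 7]), and they appear in this role in (8) and (11). Also, the resolvent in the finite element case has to be that of $\widetilde A$ rather than $A^{FEM}$, since $\gamma$ is built from the spectrum of $\widetilde A$.

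**Corollary 5** *Let $A$ and $b$ fulfil (1) and (2), let $\varepsilon>0$, and let $m$ be the least positive integer with $2^m\ge5\|A\|K(A)/\varepsilon$. Then a sum $\tilde x$ of at most*

$$\tfrac12m^2+\tfrac25mY+m+1$$

*tensor vectors satisfies $\|x-\tilde x\|\le\varepsilon\|x\|$. For fixed $Y$ and $\|A\|K(A)$, this number is $\mathcal O(\log(\varepsilon)^2)$ as $\varepsilon\to0$. The same holds for $A^{FEM}x=b$, with $\widetilde A$ in place of $A$ in the hypotheses.*

**Proof:** Insert Lemma 3 into Lemmata 1 and 2. ■

This completes the proof of the low rank approximation theorem.

## 5 A FASTER RATE

For the decay in (5) we use Poisson's summation formula in the following form. Let $g:\mathbb R\to\mathbb C$ be continuous with $g(\xi)=\mathcal O(\xi^{-2})$ as $|\xi|\to\infty$, and let $\hat g(\omega):=\int_{\mathbb R}g(\xi)e^{i\omega\xi}\,\mathrm d\xi$. Then, for $h>0$,

$$h\sum_{j\in\mathbb Z}g(jh)=\sum_{\nu\in\mathbb Z}\hat g(2\pi\nu/h), \tag{12}$$

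provided that the right-hand side converges absolutely.

**Lemma 6** *For an integer $r\ge1$ let $p:=2\sqrt r$, $a:=4r/5$, $v(\xi):=(\xi/a)^p$ and*

$$t_j:=8\log(1+v(j)),\qquad w_j:=\frac{8v'(j)}{1+v(j)}.$$

*There is an absolute constant $C_0$ such that, for all $z$ with $\Re z\le-1$,*

$$\Big|\frac1z+\sum_{j=1}^rw_je^{t_jz}\Big|\le C_0\,e^{4\pi|\Im z|}\,25^{-\sqrt r}.$$

**Proof:** We use principal branches. The function $f(u):=8(1+u)^{8z-1}$ satisfies

$$\int_0^\infty f(u)\,\mathrm du=-\frac1z,\qquad|f(u)|\le8e^{4\pi|\Im z|}\,|1+u|^{-9}\quad\text{for }\Re u\ge0. \tag{13}$$

Let $g(\xi):=f(v(\xi))v'(\xi)$ for $\xi>0$ and $g(\xi):=0$ otherwise. Then $g$ is continuous because $p\ge2$. Moreover $g(j)=w_je^{t_jz}$ and $\hat g(0)=-1/z$.

On $(0,\infty)$ the function $|g|$ has the decreasing majorant $8v^{-9}v'$, a multiple of $\xi^{-8p-1}$. Comparison with its integral gives

$$\sum_{j>r}|g(j)|\le v(r)^{-8}=(4/5)^{8p}\le5^{-p}. \tag{14}$$

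For an integer $\nu\ne0$ we have

$$\hat g(2\pi\nu)=\int_0^\infty f(u)\exp(2\pi i\nu au^{1/p})\,\mathrm du.$$

The exponential has modulus at most $1$ in the quadrant $\Re u\ge0$, $\nu\,\Im u\ge0$. By (13) and Cauchy's theorem, we may turn the path to the imaginary half-axis of this quadrant. Therefore

$$|\hat g(2\pi\nu)|\le8e^{4\pi|\Im z|}\int_0^\infty\exp\Big(-2\pi|\nu|a\rho^{1/p}\sin\frac\pi{2p}\Big)\mathrm d\rho=8e^{4\pi|\Im z|}\Big(\frac{q_p}{|\nu|}\Big)^p, \tag{15}$$

where $q_p:=\Gamma(p+1)^{1/p}\big/\big(2\pi a\sin\frac\pi{2p}\big)$.

Since $a=p^2/5$ and $\Gamma(p+1)^{1/p}\sim p/e$, we have $q_p\to5/(e\pi^2)<1/5$ as $r\to\infty$. Hence $q_p^p\le C_15^{-p}$ for all $r$, with an absolute constant $C_1$. Insert (14) and (15) into (12) with $h=1$. The claim follows from $\sum_{\nu\ne0}|\nu|^{-p}<4$ and $5^{-p}=25^{-\sqrt r}$. ■

**Theorem 7** *All assertions of Theorem 4 also hold with*

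$$\delta:=C_0\,e^{4\pi Y}\,25^{-\sqrt{2k+1}}\le C_0\exp\big(4\pi Y-\pi\sqrt{2k}\big),$$

*for an exponential sum whose points and weights are positive and depend only on $k$. If $\mu=0$ or $\sqrt{2k}\ge160\,Y$, they hold with the value (5) and an absolute constant $C$.*

**Proof:** Use Lemma 6 with $r=2k+1$ in Lemmata 1 and 2, and note that $\log25>\pi$. If $\mu=0$, then $Y=1$ and $e^{4\pi Y}$ is an absolute constant. If $\sqrt{2k}\ge160\,Y$, then

$$(\log25-\pi)\sqrt{2k}\ge12.3\,Y\ge(4\pi-1/\pi)\,Y.\qquad■$$

## 6 COUNTEREXAMPLES

### 6.1 Symmetric Problem

**Example 8** *The points and weights of [6, Lemma 4] are $t_j=t(jh)$ and $w_j=ht'(jh)$ for $|j|\le k$, where $t(\xi)=\operatorname{arsinh}(e^\xi)$ and $h=\pi^2/\sqrt k$. For the $1\times1$ matrix $A=-2$ and $\lambda_{min}=2$ they give*

$$|A^{-1}-B|\sim\sqrt2\,\pi\,k^{-1/4}e^{-\sqrt k}\qquad(k\to\infty).$$

**Proof:** Let $g(\xi):=e^{-2t(\xi)}t'(\xi)$. Then $0<g(\xi)\le e^{-|\xi|}$, $\hat g(0)=\frac12$ and

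$$B-A^{-1}=\tfrac12-h\sum_{|j|\le k}g(jh).$$

The substitution $u=e^{-2t}$ turns $\hat g$ into a Beta integral:

$$\hat g(\omega)=\int_0^\infty e^{-2t}(\sinh t)^{i\omega}\,\mathrm dt=2^{-1-i\omega}\,\frac{\Gamma(1-i\omega/2)\,\Gamma(1+i\omega)}{\Gamma(2+i\omega/2)}.$$

By Stirling's formula, $\hat g(\omega)\sim\sqrt{2\pi/\omega}\,\exp(-\pi\omega/2-3\pi i/4)$ as $\omega\to+\infty$. Thus (12) yields

$$\tfrac12-h\sum_{j\in\mathbb Z}g(jh)=-2\,\Re\sum_{\nu\ge1}\hat g(2\pi\nu/h)\sim\sqrt{2h}\,e^{-\pi^2/h}\qquad(h\to0).$$

Omitting the terms with $|j|>k$ adds a positive amount of at most $2e^{-kh}=2e^{-\pi^2\sqrt k}$, which is of lower order. ■

With the better step size $h=\pi/\sqrt k$, the same calculation gives the error $\exp(-(\pi+o(1))\sqrt k)$. This rate lies between those of Theorems 4 and 7 and still misses (5).

### 6.2 Nonsymmetric Problem

**Example 9** *Let $C>0$, let $k$ be sufficiently large, and put $r:=2k+1$, $\lambda_{min}=\lambda_{max}=2$ and $\mu:=\frac32\pi\sqrt r$. For every exponential sum $s$ with $r$ terms there are real $A$ and $b$ with $d=1$ and $\sigma(A)\subseteq\Omega$ for which (4), with the value (5), fails in the Euclidean norm.*

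**Proof:** Put $E(z):=1/z+s(z)$, $T:=\frac43\sqrt r$ and $z_l:=-\frac98+2\pi il/T$. As in Prony's method, choose a polynomial $P(\zeta)=\sum_{l=0}^rc_l\zeta^l$ with $\sum_l|c_l|^2=1$ that vanishes at all points $e^{2\pi it_j/T}$. Then

$$\sum_{l,l'}c_l\overline{c_{l'}}\,s(z_{l-l'})=\sum_jw_je^{-9t_j/8}\,|P(e^{2\pi it_j/T})|^2=0,$$

whereas

$$-\sum_{l,l'}\frac{c_l\overline{c_{l'}}}{z_{l-l'}}=\int_0^\infty e^{-9t/8}\,|P(e^{2\pi it/T})|^2\,\mathrm dt\ge Te^{-9T/8}.$$

Since $(\sum_l|c_l|)^2\le r+1$, there is a real $y$ with $|y|\le2\pi r/T=\mu$ and

$$\big|E(-\tfrac98+iy)\big|\ge\frac T{r+1}\exp\big(-\tfrac32\sqrt r\big). \tag{16}$$

Let $N$ be the nilpotent $n\times n$ shift, and set

$$J:=(-2+iy)I+\tfrac78N,\qquad A:=\begin{bmatrix}\Re J&-\Im J\\ \Im J&\Re J\end{bmatrix}.$$

The matrix $A$ is unitarily similar to $\operatorname{diag}(J,\bar J)$, so $\sigma(A)\subseteq\Omega$. By the Neumann series, its resolvent has norm at most $8$ on $\gamma$. As $\gamma$ has length $4+4Y$, we get $K(A)\le16(1+Y)/\pi$ for all $n$.

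With the unit vector $\mathbf e:=n^{-1/2}(1,\dots,1)^T$ we have

$$\|A^{-1}-B\|_2=\|E(A)\|_2\ge|\mathbf e^TE(J)\mathbf e|.$$

Expand $E$ into its Taylor series at $-2+iy$ and use $\mathbf e^TN^\nu\mathbf e=\max\{1-\nu/n,0\}$. By dominated convergence, $\mathbf e^TE(J)\mathbf e\to E(-\frac98+iy)$ as $n\to\infty$. If (4) and (5) held for all $n$ and $b$, then (16) would imply

$$\frac T{r+1}\exp\big(-\tfrac32\sqrt r\big)\le\frac{16\,C(1+Y)}\pi\exp\Big(\frac1\pi+\frac32\sqrt r-\pi\sqrt{r-1}\Big).$$

This is false for large $r$, because $Y=\mathcal O(\sqrt r)$ and $\pi>3$. ■

In this example $\sqrt{2k}$ is asymptotically proportional to $Y$. The condition $\sqrt{2k}\ge160\,Y$ in Theorem 7 is therefore of the right order. The example concerns approximants of the form (3) and makes no claim about other matrices of low Kronecker rank.

## 7 CONCLUSIONS

For a Kronecker sum with spectrum in the open left halfplane, the rank bound $\mathcal O(\log(\varepsilon)^2)$ follows from a telescoping sum, two geometric series and Cauchy's formula. The approximant is explicit, and the argument covers nondiagonalisable matrices and the finite element form (7).

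This elementary argument does not reach the decay $\exp(-\pi\sqrt{2k})$. A graded trapezoidal rule does, with a larger factor for the imaginary part of the spectrum. For exponential sums chosen from $k$ and $\Omega$, some enlargement of that factor is unavoidable.
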